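\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\pdim}{Pdim}
\DeclareMathOperator{\rad}{Rad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fh}{\hat{\mathcal{F}}}
\newcommand{\Fp}[1]{\mathcal{F}^{\psi}_{#1}}
\newcommand{\fs}{f^*_{\tau}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Dimension-Free and Optimal Unlabeled Sample Complexity\\
Analysis of Convex Semi-Supervised Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold regularization and related methods use unlabeled data to shrink a hypothesis class through a convex penalty. The sample complexity bound of Mey, Viering and Loog for these methods asks for a number of unlabeled examples proportional to the pseudo-dimension of the whole penalty class. We show that on a ball of a reproducing kernel Hilbert space this dimension can be replaced by one, for bounded convex penalties in general. On other convex sets it can be replaced by a barrier parameter. With this many examples the empirically constrained class has no larger Rademacher complexity than the corresponding population class, even when it is not contained in that class and uniform convergence of the penalty fails. We deduce risk bounds for Lipschitz losses and fast rates for the square loss. A lower bound for all learners shows that, at fixed confidence, the unlabeled sample size is optimal up to a universal constant.

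\medskip\noindent\textbf{Keywords:} Semi-Supervised Learning, Sample Complexity, Manifold Regularization.
\end{abstract}

\section{Introduction}
Unlabeled data can reduce the need for labels when it rules out hypotheses that fit the input distribution badly. Manifold regularization (MR) \cite{BNS} does this by penalizing functions that vary quickly between nearby inputs. Mey, Viering and Loog \cite{MVL} analyze such methods for a class $\F$, a supervised loss $\phi\le B_2$ and an unsupervised loss $\psi\le B_1$. Let $\Fp{\tau}$ be the set of hypotheses with expected unsupervised loss at most $\tau$. Their main result \cite[Theorem 1]{MVL} states that constrained empirical risk minimization comes within $\epsilon$ of the best member of $\Fp{\tau}$, with probability $1-\delta$, from
\begin{equation}\label{old}
m=O\Big(\frac{B_1^2}{\epsilon^2}\Big[\pdim(\F,\psi)\ln\frac{B_1}{\epsilon}+\ln\frac1\delta\Big]\Big),\qquad
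n=O\Big(\frac{B_2^2}{\epsilon^2}\Big[\pdim(\Fp{\tau+\epsilon/2},\phi)\ln\frac{B_2}{\epsilon}+\ln\frac1\delta\Big]\Big)
\end{equation}
unlabeled and labeled examples, respectively. Their framework assumes that $\psi$ is convex, but the proof of \eqref{old} makes no use of this. We use convexity to improve both bounds. On a kernel ball the term $\pdim(\F,\psi)\ln(B_1/\epsilon)$, which is typically infinite, becomes $1$. The labeled sample size is then governed by the Rademacher complexity of $\Fp{\tau+\gamma}$, where the slack $\gamma$ can be chosen independently of $\epsilon$.

The paper proceeds as follows. Section \ref{related} reviews earlier work, and Sections \ref{setting} and \ref{framework} fix the setting and the assumptions. Section \ref{analysis} starts with a Chernoff bound for the minimum of the empirical penalty over a convex set and derives from it the main result, Theorem \ref{main}. In that section we also compare with supervised learning, treat the square loss and prove the matching lower bound. Section \ref{MR} makes the bound explicit for MR, and Section \ref{discussion} discusses its scope.

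\section{Related Work}\label{related}
The bound \eqref{old} extends a theorem of Balcan and Blum \cite{BB} to real-valued losses. Garg and Liang \cite{GL} allow learnable penalties and separate the slack from the accuracy. Their unlabeled sample size grows with the metric entropy of the full class. Pukdee et al.\ \cite{Pukdee} bound the risk through the Rademacher complexity of a population class, with a slack determined by the Rademacher complexity of the penalty class. These analyses rest on uniform convergence of the penalty, which places every empirically feasible hypothesis in a slightly enlarged population class. For convex constraints, Oliveira and Thompson \cite{OT} localize the metric entropy that such an argument requires.

More is known for quadratic penalties. Rosenberg and Bartlett \cite{RB} and Mey et al.\ \cite[Section 6]{MVL} bound the Rademacher complexity of the regularized class in terms of the observed kernel matrices. Johnson and Zhang \cite{JZ} and Oberman \cite{Oberman} give transductive bounds on a fixed graph. The result closest in spirit to ours is Lemma 2 of Mourtada and Rosasco \cite{MR}. It compares the empirical and population effective dimensions of ridge regression, in expectation and without matrix concentration. Its proof uses the Sherman--Morrison formula and is specific to quadratic forms.

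In stochastic convex optimization, Shalev-Shwartz et al.\ \cite{SSSS} showed that learning is possible where uniform convergence fails; see \cite{CLY,LT} for later bounds on empirical minimizers. Our proof borrows from this area and from online learning. Barriers were introduced as regularizers by Abernethy, Hazan and Rakhlin \cite{AHR}, and they are known to make Lipschitz assumptions unnecessary \cite{Lattimore}. Our martingale step is a variant of online-to-batch conversion \cite{CCG}, and the gain at small penalty levels parallels the optimistic rates of \cite{SST}.

What we add is a comparison between the \emph{complexities} of the empirical and the population class, for general convex penalties. It holds with constant one and with high probability, and it needs no inclusion between the two classes.

\section{The Semi-Supervised Setting}\label{setting}
Let $P$ be a distribution on $\X\times\mathcal Y$. We observe an i.i.d.\ labeled sample $S_n=((x_i,y_i))_{i\le n}$ and an independent i.i.d.\ sample $U$ of $m$ inputs from the marginal of $P$. Hypotheses are elements $f$ of a real vector space. Each defines a measurable function $x\mapsto f(x)$, and $f(x)$ is linear in $f$. The class $\F$ is convex and its functions are uniformly bounded. We write
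\[
Q(f)=\E\,\phi(f(X),Y),\qquad \hat Q(f)=\frac1n\sum_{i=1}^n\phi(f(x_i),y_i),\qquad
\rad_n(\mathcal G)=\E\sup_{f\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_if(X_i).
\]
The last expectation is over independent uniform signs $\sigma_i$ and fresh inputs $X_i$. If $\mathcal G$ depends on $U$, then $U$ is held fixed. We denote by $\pdim(\mathcal G,\phi)$ the pseudo-dimension of $\{(x,y)\mapsto\phi(f(x),y):f\in\mathcal G\}$, and similarly for $\psi$.

Symmetrization, contraction and the bounded differences inequality are used in their standard forms \cite{BLM}. Translating a class does not change $\rad_n$. If $\mathcal G$ lies in a $d$-dimensional linear space of functions and $\|f\|_{L_2(P)}\le a$ on $\mathcal G$, then expanding in an orthonormal basis and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{findim}
\rad_n(\mathcal G)\le a\sqrt{d/n}.
\end{equation}

\section{A Framework for Convex Unsupervised Losses}\label{framework}
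The unsupervised loss is a function $\psi:\K\times\X^k\to[0,B_1]$, measurable in its second argument, where $\K\supseteq\F$ is convex. We allow $k$ inputs because MR uses pairs. Let $R(f)=\E\,\psi(f,(X_1,\dots,X_k))$, let $\hat R(f)$ be the average of $\psi(f,\cdot)$ over all ordered $k$-tuples from $U$ with distinct indices, and put $\bar m=\lfloor m/k\rfloor$. For a level $\tau\ge0$ and a slack $\gamma>0$ define
\[
\Fp{t}=\{f\in\F:R(f)\le t\},\qquad \Fh=\{f\in\F:\hat R(f)\le\tau+\gamma/2\},
\]
\[
\fs\in\arg\min_{f\in\Fp{\tau}}Q(f),\qquad g\in\arg\min_{f\in\Fh}\hat Q(f).
\]
We assume that $\Fp\tau$ is nonempty and that minima over these sets are attained whenever the sets are nonempty. Ties are broken arbitrarily. For $\gamma=\epsilon$ the rule $g$ is the one in \cite[Theorem 1]{MVL}, except that we do not reuse the labeled inputs in $\hat R$. For measurability we assume that $\F$ has a separable metric in which all maps $f\mapsto f(x)$ and $f\mapsto\psi(f,z)$ are continuous. No modulus of continuity is required.

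The geometry of $\K$ enters through one number. Let $G$ be a convex set that is open in its finite-dimensional affine hull. We call a convex $C^2$ function $\Phi:G\to\mathbb R$ a \emph{$\nu$-barrier} if, for all $f\in G$ and all $v$ parallel to that hull,
\begin{align}
f+v\in G&\ \Longrightarrow\ \nabla\Phi(f)[v]\le\nu,\label{B1}\\
f+v\notin G&\ \Longrightarrow\ \nabla^2\Phi(f)[v,v]\ge1.\label{B2}
\end{align}
Two assumptions are in force from now on.
\begin{itemize}
\item[(A1)] For some $p\in[1,2]$ and every $z$, the function $\psi(\cdot,z)^{1/p}$ is convex on $\K$.
\item[(A2)] For some $\nu\ge1$, the relative interior of every nonempty finite-dimensional affine section of $\K$ has a $\nu$-barrier.
\end{itemize}
Assumption (A1) implies that $\psi$ is convex, and for $p=1$ it says nothing more. Lemma \ref{barriers} below shows that a Hilbert ball of any dimension satisfies (A2) with $\nu=1$.

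\paragraph{Example: Manifold Regularization and Its Relatives}
Let $\K$ be a ball in a separable reproducing kernel Hilbert space (RKHS) with bounded kernel, and let $\F$ be any convex subset of it. For bounded weights $W\ge0$, the loss $W(x,x')|f(x)-f(x')|^p$ satisfies (A1) with $k=2$. The case $p=2$ is MR and the case $p=1$ is graph total variation. The worst-case consistency loss $\sup_{x'\in N(x)}|f(x)-f(x')|^p$ also satisfies (A1), for any neighborhoods $N(x)$ that make it measurable. For co-regularization, $\K$ is a product of two balls and $\psi((f_1,f_2),x)=(f_1(x)-f_2(x))^2$, so $\nu=p=2$.

\paragraph{Example: Failure of Uniform Convergence}
The following example is essentially from \cite{SSSS}. Let $x$ be an infinite sequence of fair bits, let $\F=\K$ be the unit ball of $\ell_2$ with $f(x)=\sum_j2^{-j}f_jx_j$, and let $\psi(f,x)=\sum_jx_jf_j^2$. Here $B_1=\nu=1$ and $p=2$. For every $m$, almost surely some coordinate $j$ vanishes on all of $U$. The unit vector $e_j$ then has $\hat R(e_j)=0$ and $R(e_j)=1/2=\max_\F R$. Thus $\Fh$ lies in no proper sublevel set $\Fp{t}$, and an argument by inclusion gives no reduction of the class at any sample size.

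\section{Analysis of the Framework}\label{analysis}
We need three lemmas. The first collects standard facts about barriers.

\begin{lemma}\label{barriers}
Assumption (A2) holds if $\K=\{f:q_1(f)\ge0,\dots,q_\nu(f)\ge0\}$ for concave polynomials $q_j$ of degree at most two. It also holds if $\K$ is bounded and has dimension at most $\nu$.
\end{lemma}
\begin{proof}
For the first claim, let $G$ be the relative interior of a section and let $A$ be its affine hull. Discard those $q_j$ that vanish identically on $A$. The others are positive on $G$: a nonnegative concave polynomial with a zero in $G$ vanishes on $G$ and hence on $A$. So $G$ is the subset of $A$ on which all remaining $q_j$ are positive. Let $\Phi=-\sum_j\ln q_j$, which is a sum of convex functions.

If $f+v\in G$, concavity gives $-\nabla q_j(f)[v]\le q_j(f)-q_j(f+v)\le q_j(f)$, and \eqref{B1} follows. If $f+v\notin G$, then for some $j$ the polynomial $w\mapsto q_j(f+wv)$ has a root in $(0,1]$. Its degree is at most two, so all its roots $w_i$ are real. The second derivative of its negative logarithm at $0$ is $\sum_iw_i^{-2}\ge1$, which gives \eqref{B2}.

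For the second claim, every bounded open convex set in $\mathbb R^d$ has a $d$-self-concordant barrier \cite{LY}, and a $\nu$-self-concordant barrier satisfies \eqref{B1} and \eqref{B2} \cite[Theorems 4.2.4 and 4.1.5]{Nesterov}.
\end{proof}

The second lemma lets boundedness play the role of a Lipschitz condition. Write $D(f',f)=\Phi(f')-\Phi(f)-\nabla\Phi(f)[f'-f]\ge0$.

\begin{lemma}\label{pinsker}
Let $\Phi$ be a $\nu$-barrier on $G$ and let $\chi:G\to[0,1]$ be convex. If $\rho=\chi(f)-\chi(f')>0$, then $D(f',f)\ge\rho^2/2$.
\end{lemma}
\begin{proof}
Put $v=f'-f$. By convexity, $\chi(f+wv)\ge\chi(f')+(1-w)\rho$ whenever $w\le0$ and $f+wv\in G$. Take $s\in[0,1]$ and $b>1/\rho\ge1$. At $w=s-b$ this lower bound exceeds one, so $f+sv-bv\notin G$. By \eqref{B2} we get $\nabla^2\Phi(f+sv)[v,v]\ge b^{-2}$. Let $b\downarrow1/\rho$ and apply Taylor's formula.
\end{proof}

The third lemma says that the minimum of $\hat R$ over a fixed convex set has the same kind of lower tail as the value of $\hat R$ at one hypothesis.

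\begin{lemma}\label{chernoff}
Let $B_1=1$ and $0<\theta\le1/8$. Every fixed $f\in\F$ satisfies
\begin{equation}\label{mgf}
\E\exp\big(\theta\bar m\hat R(f)\big)\le\exp\big(\theta(1+\theta)\bar mR(f)\big).
\end{equation}
If $C\subseteq\F$ is nonempty and convex, $R\ge t>0$ on $C$, and $\bar m\ge4\nu/(\theta^2t^{2/p})$, then
\begin{equation}\label{setmgf}
\E\exp\Big(-\frac{\theta\bar m}{2}\inf_C\hat R\Big)\le\exp\Big(-\frac{\theta\bar m}{2}(1-8\theta)t\Big).
\end{equation}
\end{lemma}
\begin{proof}
We begin with two reductions. Following Hoeffding \cite{Hoeffding}, write $\hat R$ as the average, over all permutations of $U$, of the mean of $\psi$ on $\bar m$ disjoint blocks of length $k$. The integrands in \eqref{mgf} and \eqref{setmgf} are convex functionals of $\hat R$. By Jensen's inequality we may therefore assume $\hat R=\bar m^{-1}\sum_{i\le\bar m}h_i$, where $h_i=\psi(\cdot,Z_i)$ and the $Z_i$ are i.i.d. Now \eqref{mgf} follows from $e^{\theta h}\le1+\theta(1+\theta)h$ for $h\in[0,1]$.

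Next, $\inf_C\hat R$ is the limit of the infima over the convex hulls of the initial segments of a dense sequence in $C$. Shrinking such a polytope toward its barycenter by a factor $1-\eta$ raises the infimum by at most $\eta$. The shrunken polytope lies in the relative interior $G$ of the section of $\K$ by its affine hull. By bounded convergence we may thus assume that $C$ is a compact subset of such a set $G$. Let $\Phi$ be a $\nu$-barrier on $G$. All functions minimized below are continuous on $C$, so minimizers exist and can be chosen measurably.

For the first part we bound the effect of one example. Put $\beta=2-2/p\in[0,1]$ and $\mu=2t^{\beta-1}/\theta$. The assumption on $\bar m$ then reads $2\mu\nu\le\theta t\bar m$. Let $h=\chi^p$ be one of the $h_i$, let $f,f'\in C$, and put $\rho=\max\{\chi(f)-\chi(f'),0\}$. Lemma \ref{pinsker} gives
\[
h(f)-h(f')\le2\chi(f)^{p-1}\rho\le\frac{\mu\rho^2}{2}+\frac{2h(f)^\beta}{\mu}\le\mu D(f',f)+\theta t^{1-\beta}h(f)^\beta,
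\]
where $0^0=1$. Since $t^{1-\beta}h^\beta\le t+h$, we obtain
\begin{equation}\label{onestep}
h(f')+\mu D(f',f)\ge(1-\theta)h(f)-\theta t.
\end{equation}

For the second part we replace the population loss by the sample, one example at a time. Let $a=1-2\theta$ and
\[
V_j=\min_C\Big[\sum_{i\le j}h_i+(\bar m-j)aR+\mu\Phi\Big],\qquad 0\le j\le\bar m.
\]
For $j\ge1$ let $f_j$ minimize $J_j=\sum_{i<j}h_i+(\bar m-j)aR+\mu\Phi$ over $C$. It depends only on $Z_1,\dots,Z_{j-1}$. Because $J_j-\mu\Phi$ is convex, optimality of $f_j$ gives $J_j(f')\ge J_j(f_j)+\mu D(f',f_j)$ for all $f'\in C$. Together with \eqref{onestep} this yields
\[
V_j=\min_C(J_j+h_j)\ge J_j(f_j)+(1-\theta)h_j(f_j)-\theta t.
\]
We also have $V_{j-1}=\min_C(J_j+aR)\le J_j(f_j)+aR(f_j)$. Hence
\[
V_{j-1}-V_j\le aR(f_j)-(1-\theta)h_j(f_j)+\theta t.
\]
From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and from $h_j^2\le h_j$ we get
\[
\E\big[e^{-2\theta(1-\theta)h_j(f_j)}\mid Z_1,\dots,Z_{j-1}\big]\le e^{-2\theta aR(f_j)}.
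\]
So $e^{2\theta(V_{j-1}-V_j)}$ has conditional expectation at most $e^{2\theta^2t}$, and iterating gives
\begin{equation}\label{martingale}
\E\,e^{2\theta(V_0-V_{\bar m})}\le e^{2\theta^2t\bar m}.
\end{equation}

For the third part we remove the barrier. Let $f_0$ be a deterministic minimizer in the definition of $V_0$. For $f\in C$ put $\bar f=(f+f_0)/2$. Convexity and \eqref{B1} give
\[
\Phi(\bar f)-\Phi(f_0)\le\nabla\Phi(\bar f)[\bar f-f_0]=\nabla\Phi(\bar f)[f-\bar f]\le\nu.
\]
Using $\bar f$ in the definition of $V_{\bar m}$ and taking the infimum over $f$, we find
\[
V_{\bar m}\le\frac{\bar m}{2}\inf_C\hat R+\frac{\bar m}{2}\hat R(f_0)+\mu\Phi(f_0)+\mu\nu.
\]
Since $\mu\Phi(f_0)=V_0-\bar maR(f_0)$, this can be written as
\[
-\frac{\bar m}{2}\inf_C\hat R\le(V_0-V_{\bar m})+\frac{\bar m}{2}\hat R(f_0)-\bar maR(f_0)+\mu\nu.
\]
Multiply by $\theta$, exponentiate, and apply the Cauchy--Schwarz inequality with \eqref{martingale} and \eqref{mgf}. The logarithm of the left-hand side of \eqref{setmgf} is then at most
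\[
\frac{\theta\bar m}{2}\Big[2\theta t+(1+\theta-2a)R(f_0)+\frac{2\mu\nu}{\bar m}\Big]
\le\frac{\theta\bar m}{2}\big[3\theta t-(1-5\theta)R(f_0)\big].
\]
As $R(f_0)\ge t$, the claim follows.
\end{proof}

\subsection{Sample Complexity Bounds}
The set of all hypotheses with large $R$ is not convex, so Lemma \ref{chernoff} cannot exclude all of them from $\Fh$. The Rademacher complexity, however, tests a class against one linear functional at a time. The hypotheses that beat the population class on a given functional do form a convex set. This observation leads to our main result.

\begin{theorem}\label{main}
Assume (A1) and (A2). Let $n\ge1$, $\delta\in(0,1)$, and let the unlabeled sample satisfy
\begin{equation}\label{m}
\bar m\ge 2^{15}\,\frac{\nu B_1^{2/p}(\tau+\gamma)^{2-2/p}}{\gamma^2}+2^{10}\,\frac{B_1(\tau+\gamma)}{\gamma^2}\ln\frac4\delta .
\end{equation}
\begin{itemize}
\item[(a)] With probability at least $1-\delta/2$ over $U$,
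\[
\fs\in\Fh\qquad\text{and}\qquad\rad_n(\Fh)\le\rad_n(\Fp{\tau+\gamma}).
\]
\item[(b)] Suppose that $\phi$ takes values in $[0,B_2]$ and is $L$-Lipschitz in its first argument, on an interval containing all values of the functions in $\F$. Then with probability at least $1-\delta$,
\begin{equation}\label{risk}
Q(g)\le Q(\fs)+2L\rad_n(\Fp{\tau+\gamma})+B_2\sqrt{\frac{2\ln(2/\delta)}{n}}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Dividing $\psi$, $\tau$ and $\gamma$ by $B_1$, we may assume $B_1=1$. Set
\[
\theta=\frac{\gamma}{64(\tau+\gamma)},\qquad t_0=\tau+\frac{3\gamma}{4},\qquad u=\frac{\theta\bar m\gamma}{16}.
\]
The second term of \eqref{m} gives $u\ge\ln(4/\delta)>1$. Since $t_0\ge\frac34(\tau+\gamma)$, the first term gives $\bar m\ge4\nu/(\theta^2t^{2/p})$ for every $t\ge t_0$.

First we check that $\fs$ is feasible. By \eqref{mgf} and Markov's inequality,
\begin{equation}\label{feasible}
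\Pr\big[\hat R(\fs)\ge\tau+\gamma/2\big]\le e^{\theta\bar m(\theta\tau-\gamma/2)}\le e^{-u}.
\end{equation}

For the second part, fix signs and fresh inputs and let $\xi(f)=\frac1n\sum_i\sigma_if(X_i)$. For $t\ge\tau$ define
\[
v_\xi(t)=\sup_{f\in\Fp{t}}\xi(f),\qquad C_{\xi,t}=\{f\in\F:\xi(f)>v_\xi(t)\}.
\]
The function $v_\xi$ is bounded and nondecreasing, and it is concave because $\F$ and $R$ are convex. The sets $C_{\xi,t}$ are convex, do not depend on $U$, decrease in $t$, and are empty for $t\ge1$. On $C_{\xi,t}$ we have $R>t$. With the convention $\inf\emptyset=\infty$, let
\[
T_\xi=\inf\Big\{t\ge t_0:\inf_{C_{\xi,t}}\hat R>\tau+\gamma/2\Big\}.
\]
For $t\ge t_0$ we have $(1-8\theta)t-\tau-\gamma/2\ge\gamma/8+\frac78(t-t_0)$. Lemma \ref{chernoff} and Markov's inequality therefore give
\[
\Pr\nolimits_U[T_\xi>t]\le\Pr\nolimits_U\Big[\inf_{C_{\xi,t}}\hat R\le\tau+\gamma/2\Big]\le\exp\Big(-u-\frac{7u(t-t_0)}{\gamma}\Big).
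\]
Integrating over $t\ge t_0$, we obtain for every $\xi$
\begin{equation}\label{overshoot}
\E_U[T_\xi-t_0]\le\frac{\gamma e^{-u}}{7u}.
\end{equation}

For the third part we average over $\xi$. Let $\lambda_\xi\ge0$ be the right derivative of $v_\xi$ at $\tau+\gamma$. It does not depend on $U$, and it is bounded uniformly in $\xi$ because $\gamma\lambda_\xi\le v_\xi(\tau+\gamma)-v_\xi(\tau)$. For $t>T_\xi$ the class $\Fh$ is disjoint from $C_{\xi,t}$. By concavity,
\[
\sup_{\Fh}\xi\le v_\xi(t)\le v_\xi(\tau+\gamma)+\lambda_\xi(t-\tau-\gamma).
\]
Letting $t\downarrow T_\xi$ and taking the expectation over $\xi$ yields, whenever $\Fh$ is nonempty,
\begin{equation}\label{compare}
\rad_n(\Fh)-\rad_n(\Fp{\tau+\gamma})\le\E_\xi\big[\lambda_\xi(T_\xi-t_0)\big]-\frac\gamma4\,\E_\xi\lambda_\xi .
\end{equation}
If $\E_\xi\lambda_\xi=0$, the right-hand side vanishes. Otherwise its first term is a nonnegative function of $U$ with mean at most $\frac{\gamma e^{-u}}{7u}\E_\xi\lambda_\xi$, by \eqref{overshoot} and Fubini's theorem. By Markov's inequality the right-hand side of \eqref{compare} is positive with probability at most $4e^{-u}/(7u)\le e^{-u}$. Together with \eqref{feasible} and $2e^{-u}\le\delta/2$, this proves (a).

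Finally, condition on a sample $U$ for which (a) holds. Then $\Fh$ is a fixed class and $\hat Q(g)\le\hat Q(\fs)$, so
\[
Q(g)-Q(\fs)\le\sup_{f\in\Fh}(Q-\hat Q)(f)-(Q-\hat Q)(\fs).
\]
By symmetrization and contraction, the right-hand side has expectation at most $2L\rad_n(\Fh)$, which is at most $2L\rad_n(\Fp{\tau+\gamma})$. Changing one labeled example changes it by at most $2B_2/n$. The bounded differences inequality with failure probability $\delta/2$ gives (b).
\end{proof}

To compare with \eqref{old}, take $p=k=1$ and $\gamma=\epsilon$, with $\tau,\epsilon\le B_1$. Then \eqref{m} becomes
\[
m=O\Big(\frac{B_1^2}{\epsilon^2}\Big[\nu+\ln\frac1\delta\Big]\Big).
\]
On a kernel ball $\nu=1$, and this is the order that Hoeffding's inequality requires to estimate $R(f)$ for a \emph{single} hypothesis. The level $\tau+\epsilon$ in \eqref{risk} can be lowered to $\tau+\epsilon/2$ at the cost of a factor two, since $t\mapsto\rad_n(\Fp t)$ is concave and nonnegative. Note also that \eqref{feasible} provides a strictly feasible point. For convex $\phi$, Lagrange duality thus shows that $g$ minimizes the penalized objective $\hat Q+\lambda\hat R$ for some data-dependent $\lambda\ge0$.

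\subsection{Comparison to Supervised Learning}
The passage from pseudo-dimension to Rademacher complexity in the labeled bound is needed to see a real gain from the penalty. The next proposition covers the square, absolute, hinge and logistic losses, as soon as there are two labels.

\begin{proposition}\label{pdimprop}
Suppose that each $\phi(\cdot,y)$ is convex on $\mathbb R$ and that no real number minimizes all of these functions. Let $d\le\infty$ be the affine dimension of $\F$ as a set of functions. Then for every $\gamma>0$,
\[
d\le\pdim(\Fp{\tau+\gamma},\phi)\le\pdim(\F,\phi)\le10d.
\]
\end{proposition}
\begin{proof}
The case $d=0$ is trivial. With $\eta=\min\{1,\gamma/B_1\}$ we have $(1-\eta)\fs+\eta\F\subseteq\Fp{\tau+\gamma}$, so $\Fp{\tau+\gamma}$ has affine dimension $d$. For each finite $l\le d$ there are thus inputs $x_1,\dots,x_l$ on which the value vectors of this convex class have an interior point $(a_1,\dots,a_l)$. Choose $y_i$ such that $a_i$ does not minimize $\phi(\cdot,y_i)$. This function is strictly monotone near $a_i$. Hence the points $(x_i,y_i)$ are shattered at the thresholds $\phi(a_i,y_i)$.

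For the last inequality let $d<\infty$. The sublevel sets of $\phi(\cdot,y)$ are intervals, so each threshold pattern of the losses is determined by two threshold patterns of $\F$. As $\F$ has pseudo-dimension at most $d$, Sauer's lemma leaves at most $(10e)^{2d}<2^{10d}$ patterns on $10d$ points.
\end{proof}

For convex classes and these losses, the labeled bound in \eqref{old} is therefore within a universal constant of its supervised counterpart, and both are infinite for an infinite-dimensional kernel ball. If $|f|\le M$ on $\F$, then \eqref{findim} and \eqref{risk} show that $n=O((L^2M^2d+B_2^2\ln(2/\delta))/\epsilon^2)$ labels suffice. When $LM=O(B_2)$, this is the labeled bound of \eqref{old} without the factor $\ln(B_2/\epsilon)$. Section \ref{limits} shows that \eqref{risk} can also beat every supervised learner by an arbitrarily large factor.

Theorem \ref{main}(a) applies to convex subclasses of $\F$ as well, so it can be localized. This gives a counterpart of the fast rate in \cite[Theorem 2]{MVL}. The labeled part of the proof is a standard localization argument \cite{BBM,LRS}.

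\begin{theorem}\label{fast}
Let $\phi(f(x),y)=(f(x)-y)^2$, with $|f(x)|\le M$ and $|y|\le M$ for all $f\in\F$, $x$ and $y$. Assume \eqref{m}, and let $\epsilon>0$ and $n$ satisfy
\[
n\ge\frac{2^{12}M^2}{\epsilon}\ln\frac4\delta,\qquad
\rad_n\big(\{f\in\Fp{\tau+\gamma}:\|f-\fs\|_{L_2(P)}^2\le\epsilon\}\big)\le\frac{\epsilon}{128M}.
\]
Then $Q(g)\le Q(\fs)+\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Write $P$ and $P_n$ for the population and labeled sample means. Apply Theorem \ref{main}(a) to the convex class $\{f\in\F:P(f-\fs)^2\le\epsilon\}$. With probability at least $1-\delta/2$, the convex set
\[
\mathcal H=\{f-\fs:f\in\Fh,\ P(f-\fs)^2\le\epsilon\}
\]
contains $0$ and satisfies $\rad_n(\mathcal H)\le\epsilon/(128M)$. Condition on such a sample $U$.

We use the following case of \cite[Theorem 2.1]{BBM}. If the functions in $\mathcal G$ have variance at most $v$ and values in an interval of length $b$, then with probability at least $1-e^{-u}$,
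\[
\sup_{q\in\mathcal G}(P-P_n)q\le4\rad_n(\mathcal G)+\sqrt{2vu/n}+4bu/(3n).
\]
Put $w(x,y)=\fs(x)-y$ and $u=\ln(4/\delta)$. For both classes $\{2hw:h\in\mathcal H\}$ and $\{h^2:h\in\mathcal H\}$ we may take $v=16M^2\epsilon$ and $b=16M^2$. By contraction both have Rademacher complexity at most $4M\rad_n(\mathcal H)$. The three terms above are then at most $\epsilon/8$, $0.09\epsilon$ and $0.01\epsilon$. So with probability at least $1-\delta/2$,
\begin{equation}\label{local}
(P-P_n)(2hw)\le\epsilon/4\quad\text{and}\quad(P-P_n)h^2\le\epsilon/4\qquad\text{for all }h\in\mathcal H.
\end{equation}

Now let $h=g-\fs$ and $s=\max\{1,\sqrt{Ph^2/\epsilon}\}$. Then $h/s\in\mathcal H$. Optimality of $g$ on the convex set $\Fh$, which contains $\fs$, gives $P_n(h^2+hw)\le0$. Using \eqref{local} for $h/s$, we get
\[
Q(g)-Q(\fs)=Ph^2+P(2hw)\le(P-P_n)(2hw)+2(P-P_n)h^2-Ph^2\le\frac{s\epsilon}{4}+\frac{s^2\epsilon}{2}-Ph^2.
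\]
This is at most $3\epsilon/4$ if $s=1$. If $s>1$, then $Ph^2=s^2\epsilon$ and it is negative.
\end{proof}

In affine dimension $d$, inequality \eqref{findim} shows that $n=O(M^2(d+\ln(4/\delta))/\epsilon)$ meets both conditions.

\subsection{The Limits of Convex Regularization}\label{limits}
We now show that no learner can achieve \eqref{risk} from essentially fewer unlabeled examples. The learner may be randomized and may output functions outside $\F$. The proof uses Assouad's method \cite{Tsybakov}, with a coordinate construction of the kind used for smooth losses in \cite{SST}.

\begin{theorem}\label{lower}
For every $\zeta\in(0,1)$ there is a $c>0$ with the following property. Let $p\in[1,2]$, let $\nu\ge1$ be an integer, and let $\tau\ge0$ and $\gamma>0$ satisfy $\tau+\gamma\le c$. Let $\phi$ be the hinge loss. There exist a product $\K$ of $\nu$ Euclidean balls, a convex class $\F\subseteq\K$ with values in $[-1,1]$, a loss $\psi$ satisfying (A1) with $B_1=k=1$, an integer $n\ge\zeta^{-2}$, and a finite family of distributions, such that:
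\begin{itemize}
\item[(i)] Every distribution in the family has $Q(\fs)=0$ and $\rad_{n'}(\Fp{\tau+\gamma})\le\zeta\sqrt{n/n'}$ for all $n'\ge1$.
\item[(ii)] For every learner that uses $n$ labeled and $m\le c\,\nu(\tau+\gamma)^{2-2/p}/\gamma^2$ unlabeled examples, some distribution in the family makes its risk at least $1/8$ with probability at least $1/6$.
\end{itemize}
\end{theorem}
\begin{proof}
First we choose the parameters. Put $\rho=\zeta^2/256$ and $\gamma'=4\gamma/\rho^2$. For $\alpha\in(0,1]$ define the convex function
\[
\ell_\alpha(w)=\frac{1+\alpha}{2}(1-\alpha w)^p+\frac{1-\alpha}{2}(1+\alpha w)^p,\qquad w\in[-1,1].
\]
We have $(1-\alpha^2)/2\le\ell_\alpha(1)\le1-\alpha^2$, where the upper bound uses concavity of $y\mapsto y^{p-1}$. By continuity there is an $\alpha\in(0,1]$ with $\ell_\alpha(1)/\alpha^2=2\tau/\gamma'$. Fix it, write $\ell=\ell_\alpha$, and set $A=\gamma'/\alpha^2$. Then
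\[
A\ell(1)=2\tau,\qquad 2\tau+\gamma'\le A\le4\tau+\gamma'.
\]
If $c$ is small in terms of $\zeta$, then $A\le1/4$, and hence $A^{2/p}\le A$. Let
\[
b=\Big\lfloor\frac{1}{4\alpha^2A^{2/p}}\Big\rfloor\ge\frac{1}{8\alpha^2A^{2/p}}\ge\frac1{8\gamma'},\qquad N=\nu b,\qquad n=\lfloor N/64\rfloor.
\]
For small $c$ we also have $n\ge\zeta^{-2}$ and $N\le128n$.

Split the coordinates of $\mathbb R^N$ into $\nu$ blocks of size $b$. Let $\K$ be the set of vectors whose blocks all have Euclidean norm at most $\sqrt b$, and let $\F=[-1,1]^N$. Take $\X=\{1,\dots,N\}\times\{-1,0,1\}$ and
\[
f(j,s)=f_j,\qquad\psi(f,(j,s))=A\,|s|\,|1-\alpha sf_j|^p.
\]
On $\K$ the function $\psi^{1/p}$ is convex and at most $A^{1/p}(1+\alpha\sqrt b)\le1$. For $\omega\in\{-1,1\}^N$ define $P_\omega$ as follows. The index $j$ is uniform and the label is $\omega_j$. The value of $s$ is $0$, $\omega_j$ or $-\omega_j$, with probabilities $1/2$, $(1+\alpha)/4$ and $(1-\alpha)/4$.

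For the second part we prove (i). Under $P_\omega$ we have $R(f)=\frac{A}{2N}\sum_j\ell(\omega_jf_j)$. So $R(\omega)=\tau$ and $Q(\omega)=0$. For $w\in[0,1)$, the inequalities $(1+\alpha w)^{p-1}\le1+\alpha w$ and $(1-\alpha w)^{p-1}\ge1-\alpha w$ give $\ell'(w)\le-\alpha^2(1-w)$. Hence
\[
\ell(w)-\ell(1)\ge\alpha^2(1-w)^2/2\qquad\text{for }w\in[0,1],
\]
and by convexity $\ell(w)\ge\ell(0)$ for $w<0$. Let $f\in\Fp{\tau+\gamma}$ and $\bar w=\frac1N\sum_j\omega_jf_j$. Jensen's inequality gives $\ell(\bar w)-\ell(1)\le2\gamma/A=\alpha^2\rho^2/2$, so $1-\bar w\le\rho$. It follows that $\|f-\omega\|_2^2\le2N(1-\bar w)\le2N\rho$. By the Cauchy--Schwarz inequality,
\[
\rad_{n'}(\Fp{\tau+\gamma})\le\frac{\sqrt{2N\rho}}{n'}\,\E\Big\|\sum_{i\le n'}\sigma_ie_{j_i}\Big\|_2\le\sqrt{\frac{2N\rho}{n'}}\le\zeta\sqrt{\frac{n}{n'}}.
\]

For the third part we prove (ii). If $c\le2^{-13}\rho^4$, then
\[
\frac{N}{64\alpha^2}\ge\frac{\nu}{512\alpha^4A^{2/p}}=\frac{\nu A^{2-2/p}}{512\gamma'^2}\ge m.
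\]
Let $\omega$ and $\omega'$ differ in one coordinate. The Hellinger affinity between the two laws of one labeled example is $1-1/N$. For one unlabeled example it is $1-(1-\sqrt{1-\alpha^2})/(2N)\ge1-\alpha^2/N$. The affinity of the full samples is thus at least $1-(n+m\alpha^2)/N\ge31/32$. Their total variation distance is at most $\sqrt{1-(31/32)^2}<1/4$.

Draw $\omega$ uniformly and estimate $\omega_j$ by the sign of the learner's output at $(j,0)$, counting zero as positive. Each estimate is wrong with probability at least $(1-1/4)/2=3/8$. The fraction of wrong estimates is therefore at least $1/4$ with probability at least $(3/8-1/4)/(3/4)=1/6$. This remains true for some fixed $\omega$, and the hinge risk is at least half of that fraction.
\end{proof}

Take $\zeta=1/64$ and $\delta=1/10$. Here $L=1$ and $B_2=2$, so the right-hand side of \eqref{risk} is below $7\zeta<1/8$. For this $\delta$ and $\tau+\gamma\le B_1$, the first term of \eqref{m} dominates the second. In the range $\tau+\gamma\le cB_1$, and for $k=1$, the worst-case number of unlabeled examples that any learner needs for \eqref{risk} is therefore
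\[
\Theta\big(\nu B_1^{2/p}(\tau+\gamma)^{2-2/p}/\gamma^2\big),
\]
with universal constants.

The construction has two further consequences. First, with enough unlabeled data, Theorem \ref{main} gives risk below $1/8$ with probability $9/10$ from $\lceil2^{12}\zeta^2n\rceil$ labels. No supervised learner achieves this from $n$ labels, so the saving is unbounded as $\zeta\to0$. Second, convexity of $\psi$ on $\K$ cannot be dropped. By clipping coordinates to $[-1,1]$, we can extend $\psi$ from $\F$ to a single Euclidean ball, on which it is still bounded by one. The learning problem is unchanged, and the required $m$ grows without bound with the number of blocks.

\section{Rademacher Complexity of Manifold Regularization}\label{MR}
Let $\F=\K$ be the ball of radius $r$ in a separable RKHS $H$ with bounded kernel $\kappa$, and write $\kappa_x=\kappa(x,\cdot)$. The MR loss $W(x,x')(f(x)-f(x'))^2$ has $p=k=2$ and $\nu=1$, with
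\[
B_1=r^2\sup_{x,x'}W(x,x')\|\kappa_x-\kappa_{x'}\|_H^2 .
\]
Define positive operators $\Sigma$ and $\Delta$ on $H$ by $\langle f,\Sigma f\rangle=\E f(X)^2$ and $\langle f,\Delta f\rangle=R(f)$. Thus $\Delta$ is the population version of the graph Laplacian.

\begin{corollary}
Let $\gamma=\tau>0$, let $\phi$ be as in Theorem \ref{main}(b), and put $d_\tau=\operatorname{tr}\big(\Sigma(r^{-2}I+\tau^{-1}\Delta)^{-1}\big)$. If
\[
\lfloor m/2\rfloor\ge\frac{B_1}{\tau}\Big(2^{16}+2^{11}\ln\frac4\delta\Big),
\]
then with probability at least $1-\delta$,
\[
Q(g)\le Q(\fs)+2L\sqrt{\frac{3d_\tau}{n}}+B_2\sqrt{\frac{2\ln(2/\delta)}{n}}.
\]
\end{corollary}
\begin{proof}
The condition on $m$ is \eqref{m}. Let $\Lambda=r^{-2}I+\tau^{-1}\Delta$. Every $f\in\Fp{2\tau}$ satisfies $\langle f,\Lambda f\rangle\le3$. Hence
\[
\rad_n(\Fp{2\tau})\le\frac{\sqrt3}{n}\,\E\Big\|\Lambda^{-1/2}\sum_{i=1}^n\sigma_i\kappa_{X_i}\Big\|_H\le\sqrt{\frac{3d_\tau}{n}},
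\]
and \eqref{risk} gives the claim.
\end{proof}

The unlabeled sample size here depends on neither the dimension, the number of labels nor the target accuracy. Without the penalty the same calculation gives $r^2\operatorname{tr}\Sigma$ in place of $3d_\tau$. The threshold $B_1/\tau$ is the analogue of the one that Mourtada and Rosasco \cite{MR} obtain in expectation for ridge regression. Theorem \ref{main} gives it with high probability, and for every penalty with a convex square root.

\section{Discussion and Conclusion}\label{discussion}
A convex unsupervised loss does not have to be estimated uniformly in order to save labels. It is enough that the empirical constraint cuts the class down in most directions, and on a kernel ball this happens after a dimension-free number of unlabeled examples. We make no claim that the returned hypothesis itself has small $R$. As in \cite{MVL}, the guarantee concerns its risk.

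Our assumptions differ from those of \eqref{old}. That bound is also stated for nonconvex classes and penalties, where Section \ref{limits} rules out a dimension-free result, and it does not ask for a Lipschitz supervised loss. If $\pdim(\F,\psi)$ is much smaller than $\nu$, uniform convergence may give the conclusion of Theorem \ref{main}(a) sooner, and one can use the smaller of the two sample sizes. We have not optimized the numerical constants.

Two questions remain. The lower bound is for fixed confidence and for the worst set $\K$ with a given $\nu$, so it does not determine the best dependence on $\delta$ or the rate for each particular set. Also, the level $\tau$ is fixed in advance. A union bound handles a finite grid of levels, but we do not know whether Theorem \ref{main}(a) holds for all levels simultaneously at no extra cost.

\end{document}
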